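\documentclass[english]{amsart}
\usepackage{amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\Hy}{{\mathbb H}^n_{\kappa}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On the projected center of mass in hyperbolic space forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Euclidean space, the center of mass constrained to a convex set is the projection of the unconstrained one. This paper determines how much of this identity survives in the hyperbolic space form of curvature $-\kappa$. For every power mean of the distances to the data, it is shown that the projection of an unconstrained minimizer is optimal for the constrained problem up to the additive constant $\ln 2/(2\sqrt\kappa)$, whatever the data, the convex set and the dimension. Within distance $\tau$ of that projection there is a feasible point with error at most $\ln(1+e^{-2\sqrt\kappa\tau})/(2\sqrt\kappa)$. These bounds are sharp for every $\tau$ and every finite power. They follow from a new inequality for hyperbolic triangles, which also holds in all CAT$(-\kappa)$ spaces. The projected and the constrained centers can nevertheless be far apart: for $\kappa=1$ and data of spread $s$, their largest possible distance is $\frac12\ln(2s/\ln s)+o(1)$. Finally, a complexity bound involving no diameter and no initial distance is obtained for the gradient projection method started at the projected center.
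\end{abstract}

\maketitle

\section{Introduction}
The center of mass is the basic way of averaging data on a Riemannian manifold \cite{Karcher}, and its computation in hyperbolic space has become a common task in machine learning \cite{Lou}. Let $q_1,\dots,q_N$ be points of the hyperbolic space form $\Hy$ of curvature $-\kappa<0$, and let $\mu_1,\dots,\mu_N$ be positive weights with sum one. Consider the functions
\begin{equation}\label{eq:fs}
f_\sigma(p):=\Big(\sum_{i=1}^N\mu_i\,d_\kappa^\sigma(p,q_i)\Big)^{1/\sigma},\quad 1\le\sigma<\infty,\qquad\quad f_\infty(p):=\max_i d_\kappa(p,q_i).
\end{equation}
Their minimizers are the Fermat--Weber points for $\sigma=1$, the center of mass for $\sigma=2$ and the circumcenter for $\sigma=\infty$. If the center must lie in a closed convex set $C$, the simplest thing to do is to compute an unconstrained minimizer $m$ and return its projection $P_C(m)$. In Euclidean space this is exact for $\sigma=2$, because $f_2^2(p)=f_2^2(m)+\|p-m\|^2$.

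Bergmann, Ferreira, N\'emeth and Zhu \cite{BFNZ} derived formulas for $P_C$ in $\Hy$ and applied the gradient projection method to the constrained center of mass. In their experiment \cite[Section~6]{BFNZ}, the solution cannot be told apart from $P_C(m)$ in a picture, and yet the two points are about $2.6\cdot10^{-3}$ apart. This observation suggests the question studied here: \emph{how wrong can the projected center be?} The error can be measured by the value of the objective or by the distance to the solution, and the two measures lead to different answers.

Constrained location problems have a long history in Euclidean space, see for instance \cite{HSW,HPT}. There the error of projecting is homogeneous under dilations, so its supremum is either zero or infinite. On manifolds, the work following \cite{BFNZ} concerns iterative methods. The paper \cite{FGGL} extends the stationarity results of \cite{BFNZ} to Hadamard manifolds, and \cite{BJJP} gives rates for convex problems in terms of the diameter of the initial sublevel set. Both use the constrained center of mass as a test problem. Earlier rates, depending on a diameter or a condition number, are in \cite{ZhangSra,MRCP}. We know of no previous study of the error of $P_C(m)$ in $\Hy$. The closest geometric facts are the thinness of hyperbolic triangles \cite{BH} and the relation between angles and Gromov products \cite{Bourdon}; they are compared with our results in Remark~\ref{re:classical}.

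This paper shows that the error in value is bounded by a universal constant, and finds that constant. For all data, all $C$, all $n$ and all $\sigma\in[1,\infty]$,
\begin{equation}\label{eq:intro}
f_\sigma(P_C(m))\le\min_{p\in C}f_\sigma(p)+\frac{\ln2}{2\sqrt\kappa},
\end{equation}
and the constant is optimal for each finite $\sigma$. This is the case $\tau=0$ of a sharp bound for the best feasible point within distance $\tau$ of $P_C(m)$. The main tool is an inequality for triangles: up to an explicit function of the angle at a vertex, the distance function of that vertex is dominated on the whole space by a single convex combination of the distance functions of the other two vertices. No bound like \eqref{eq:intro} holds in $\mathbb H^2\times\R$, although for $\sigma=2$ one holds in each factor. In contrast with the error in value, the error in position is unbounded in $\Hy$, and for $\sigma=2$ we determine its worst case up to an additive $o(1)$. We also show that $P_C(m)$ is a good starting point for the gradient projection method: after $k$ steps, a factor of order $\ln^2k$ takes the place of the squared diameter in the usual sublinear bound.

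The paper is organized in the following way. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:basic} collects the geometric facts that are needed. The inequality for triangles is proved in Section~\ref{sec:tri}. Sections~\ref{sec:value} and~\ref{sec:pos} treat the errors in value and in position. Section~\ref{sec:gp} deals with the gradient projection method, and Section~\ref{sec:conc} contains final remarks.

\subsection{Notation}\label{sec:not}
Throughout, $n\ge2$, the Lorentzian inner product on $\R^{n+1}$ is $\langle x,y\rangle:=x_1y_1+\dots+x_ny_n-x_{n+1}y_{n+1}$, and $\Hy:=\{p:\langle p,p\rangle=-1/\kappa,\ p_{n+1}>0\}$, with intrinsic distance $d_\kappa$. The geodesic segment from $p$ to $q$ is $[p,q]$, and $\angle_y(p,q)\in[0,\pi]$ is the angle between $[y,p]$ and $[y,q]$. The set $C\subseteq\Hy$ is always nonempty, closed and geodesically convex, and $P_C(p)$ is its point nearest to $p$. We write $\ln$ for the natural logarithm, $\ln^+:=\max\{\ln,0\}$, and $\log_p$ for the inverse of $\exp_p$.

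\section{Basic results about the $\kappa$-hyperbolic space forms}\label{sec:basic}
The map $p\mapsto\sqrt\kappa\,p$ sends $\Hy$ onto $\mathbb H^n:=\mathbb H^n_1$ and multiplies distances by $\sqrt\kappa$. Hence, the main results are stated for every $\kappa$, but \emph{all proofs are written for $\kappa=1$}, with $d:=d_1$. The following facts can be found in \cite[Sections~2 and~3]{BFNZ}. We have $\cosh d(p,q)=-\langle p,q\rangle$ and
\begin{equation}\label{eq:exp}
\exp_pv=\cosh\|v\|\,p+\sinh\|v\|\frac{v}{\|v\|},\qquad\quad \log_pq=\frac{d(p,q)}{\sinh d(p,q)}\big(q-\cosh d(p,q)\,p\big),
\end{equation}
where quotients are extended by continuity. The cosine law reads
\begin{equation}\label{eq:cos}
\cosh d(p,q)=\cosh d(y,p)\cosh d(y,q)-\sinh d(y,p)\sinh d(y,q)\cos\angle_y(p,q).
\end{equation}
If $y=P_C(p)$ and $x\in C$, then $\langle\log_yp,\log_yx\rangle\le0$, and hence
\begin{equation}\label{eq:pyth}
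\cosh d(p,x)\ge\cosh d(p,y)\cosh d(y,x).
\end{equation}
We also recall that $d(\cdot,q)$ is convex and that $\frac12d^2(\cdot,q)$ has gradient $-\log_pq$ at $p$. At distance $\rho$ from $q$, the Hessian of the latter function has eigenvalue $1$ in the radial direction and $\rho\coth\rho\in[1,1+\rho]$ in the orthogonal ones.

The next lemma says that $p$ and $P_C(p)$ are seen under a small angle from distant points of $C$.
\begin{lemma}\label{le:angle}
Let $p\in\mathbb H^n$, $y=P_C(p)$ and $z\in C\setminus\{y\}$. Set $t:=d(y,z)$ and $D:=d(p,z)$. Then $D\ge t$ and
$$
\cos\angle_z(p,y)\ge\frac{\tanh t}{\tanh D}\ge\tanh t.
$$
\end{lemma}
\begin{proof}
By \eqref{eq:pyth}, $1\le\cosh d(p,y)\le\cosh D/\cosh t$. Thus, \eqref{eq:cos} gives
$$
\sinh D\sinh t\cos\angle_z(p,y)=\cosh D\cosh t-\cosh d(p,y)\ge\cosh D\,\frac{\sinh^2t}{\cosh t},
$$
which is the desired inequality.
\end{proof}

\section{An inequality for the distance functions of a triangle}\label{sec:tri}
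In this section we prove the inequality on which \eqref{eq:intro} rests. For $h\ge0$ and $\omega\in[0,\pi]$, define
$$
b(h,\omega):=\ln(\cosh h-\sinh h\cos\omega)=\ln\Big(e^{h}\sin^2\frac\omega2+e^{-h}\cos^2\frac\omega2\Big).
$$
This is a Busemann function written in polar coordinates. We begin with its elementary properties.
\begin{lemma}\label{le:b}
The following statements hold:
\begin{enumerate}[(i)]
\item $b(h,\cdot)$ is nondecreasing, and strictly increasing if $h>0$. Moreover, $b(h,\omega)\ge-h$ and $b(h,\omega)\ge h+2\ln\sin(\omega/2)$.
\item $b(h,\omega)+b(h,\omega')\ge2\ln\sin\big((\omega+\omega')/2\big)$.
\item If a unit speed ray $c$ in $\mathbb H^n$ starts at $y$ and makes the angle $\omega$ with $[y,p]$, then $d(p,c(u))-u$ is nonincreasing in $u$ and tends to $b(d(y,p),\omega)$ as $u\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~(i) is immediate. By the Cauchy--Schwarz inequality,
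$$
\Big(e^{h}\sin^2\frac\omega2+e^{-h}\cos^2\frac\omega2\Big)\Big(e^{-h}\cos^2\frac{\omega'}2+e^{h}\sin^2\frac{\omega'}2\Big)\ge\sin^2\frac{\omega+\omega'}2,
$$
which is item~(ii). In item~(iii), the monotonicity is the triangle inequality and the limit follows from \eqref{eq:cos}.
\end{proof}

The main step is the following proposition. For equal weights it follows from Lemma~\ref{le:b}, and the proof consists in showing that a worst counterexample would have equal weights.
\begin{proposition}\label{pr:two}
Let $0<\gamma<\pi$ and $\ell:=\ln\sin(\gamma/2)$. For $h,t\ge0$, $0\le\omega_1\le\omega_2\le\gamma$ and $\nu_1,\nu_2\ge0$ with $\nu_1+\nu_2=1$, set
$$
U:=\nu_1b(h,\omega_1)+\nu_2b(h,\omega_2),\qquad\quad V:=\nu_1b(t,\gamma-\omega_1)+\nu_2b(t,\gamma-\omega_2).
$$
Then $\max\{U,V\}\ge\ell$.
\end{proposition}
\begin{proof}
Assume by contradiction that the infimum of $\max\{U,V\}$ over all $(h,t,\omega_1,\omega_2,\nu_1)$ is smaller than $\ell$. We have $b(0,\cdot)=0>\ell$, and Lemma~\ref{le:b} gives $b(\cdot,\omega)\ge\ell$ for $\omega\ge\gamma/2$. Hence, $\max\{U,V\}<\ell$ implies
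\begin{equation}\label{eq:open}
h,t>0,\qquad \nu_1,\nu_2>0,\qquad \omega_1<\gamma/2<\omega_2 .
\end{equation}

\noindent{\it Step 1: the infimum is attained.} Take a minimizing sequence satisfying $\max\{U,V\}<\ell$, along which all variables converge, with $h$ and $t$ possibly tending to infinity. By item~(i) of Lemma~\ref{le:b},
\begin{equation}\label{eq:UV}
U\ge(\nu_2-\nu_1)h+2\nu_2\ln\sin\frac{\omega_2}2,\qquad\quad V\ge(\nu_1-\nu_2)t+2\nu_1\ln\sin\frac{\gamma-\omega_1}2,
\end{equation}
and the logarithmic terms are bounded by \eqref{eq:open}. If $h\to\infty$, then \eqref{eq:UV} gives $\lim\nu_1\ge1/2$, and $U\ge h+2\ln\sin(\omega_1/2)$ gives $\omega_1\to0$. Likewise, if $t\to\infty$, then $\lim\nu_2\ge1/2$ and $\omega_2\to\gamma$.

If both $h$ and $t$ tend to infinity, then both logarithmic terms in \eqref{eq:UV} tend to $\ell$. Since one of $(\nu_2-\nu_1)h$ and $(\nu_1-\nu_2)t$ is nonnegative, we get $\liminf\max\{U,V\}\ge\ell$, a contradiction. If only $h$ tends to infinity, then at the limit values of the other variables we have $\omega_1=0$ and $\nu_1\ge1/2$, so Lemma~\ref{le:b} yields
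$$
\lim V\ge\nu_1b(t,\gamma)+\nu_2b(t,0)\ge\tfrac12\big(b(t,\gamma)+b(t,0)\big)\ge\ell,
$$
again a contradiction. The case in which only $t$ tends to infinity is symmetric. Therefore, a minimizer exists. We fix one, and note that it satisfies \eqref{eq:open}.

\smallskip
\noindent{\it Step 2: optimality conditions.} With $\nu_2=1-\nu_1$, we have $\partial U/\partial\nu_1<0<\partial V/\partial\nu_1$. Hence $U=V$, since otherwise a small change of $\nu_1$ would decrease the maximum. By the first order condition for the maximum of two smooth functions, there is $\lambda\in[0,1]$ such that $W:=(1-\lambda)U+\lambda V$ has nonnegative derivative in every feasible direction. From $\partial W/\partial\nu_1=0$ we get $0<\lambda<1$. Define $\alpha_i,\beta_i\in[0,\pi)$ by
\begin{equation}\label{eq:ab}
\tan\frac{\alpha_i}2=e^h\tan\frac{\omega_i}2,\qquad\quad\tan\frac{\beta_i}2=e^t\tan\frac{\gamma-\omega_i}2,\qquad i=1,2,
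\end{equation}
so that $\alpha_1<\alpha_2$ and $\beta_1>\beta_2$. A direct computation gives
\begin{equation}\label{eq:der}
\sin\alpha_i=e^{-b(h,\omega_i)}\sin\omega_i,\qquad \frac{\partial b}{\partial h}(h,\omega_i)=-\cos\alpha_i,\qquad \frac{\partial b}{\partial\omega}(h,\omega_i)=\sinh h\sin\alpha_i,
\end{equation}
and the same formulas hold with $(t,\gamma-\omega_i,\beta_i)$ in place of $(h,\omega_i,\alpha_i)$. Thus,
$$
\partial W/\partial\omega_i=\nu_i\big((1-\lambda)\sinh h\sin\alpha_i-\lambda\sinh t\sin\beta_i\big).
$$
This derivative is negative if $\omega_i=0$ and positive if $\omega_i=\gamma$, so $0<\omega_1<\omega_2<\gamma$. Consequently, all partial derivatives of $W$ vanish. Setting $B:=(1-\lambda)\sinh h/(\lambda\sinh t)>0$, we obtain
\begin{equation}\label{eq:kkt}
\nu_1\cos\alpha_1+\nu_2\cos\alpha_2=0,\qquad \nu_1\cos\beta_1+\nu_2\cos\beta_2=0,\qquad \sin\beta_i=B\sin\alpha_i,\quad i=1,2.
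\end{equation}

\smallskip
\noindent{\it Step 3: the weights are equal.} Suppose that $\nu_1\ne\nu_2$. The vectors $(\cos\alpha_1,\cos\alpha_2)$ and $(\cos\beta_1,\cos\beta_2)$ are orthogonal to $(\nu_1,\nu_2)$, with $\cos\alpha_1>\cos\alpha_2$ and $\cos\beta_1<\cos\beta_2$. Hence, there is $A>0$ such that $\cos\beta_i=-A\cos\alpha_i$, and so
$$
1=B^2+(A^2-B^2)\cos^2\alpha_i,\qquad i=1,2.
$$
Since $\nu_1\neq\nu_2$, the first equality in \eqref{eq:kkt} gives $\cos^2\alpha_1\ne\cos^2\alpha_2$. It follows that $A=B=1$, that is, $\alpha_i+\beta_i=\pi$. Multiplying the equalities in \eqref{eq:ab}, we find
$$
e^{-h-t}=\tan\frac{\omega_i}2\tan\frac{\gamma-\omega_i}2=\frac{\cos(\omega_i-\gamma/2)-\cos(\gamma/2)}{\cos(\omega_i-\gamma/2)+\cos(\gamma/2)},\qquad i=1,2.
$$
As $\cos(\gamma/2)>0$, this forces $|\omega_1-\gamma/2|=|\omega_2-\gamma/2|$, and so $\omega_1+\omega_2=\gamma$. On the other hand, $\sin\alpha_i=\sin\beta_i$ and \eqref{eq:der} give $b(h,\omega_i)-b(t,\gamma-\omega_i)=\ln\big(\sin\omega_i/\sin(\gamma-\omega_i)\big)$. Therefore,
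$$
0=U-V=(\nu_1-\nu_2)\ln\frac{\sin\omega_1}{\sin\omega_2},
$$
which is impossible because $\omega_1<\omega_2$ and $\omega_1+\omega_2<\pi$. Thus, $\nu_1=\nu_2=1/2$.

Finally, if $\omega_1+\omega_2\ge\gamma$, then Lemma~\ref{le:b} gives $2U\ge b(h,\omega_1)+b(h,\gamma-\omega_1)\ge2\ell$. Otherwise, it gives $2V\ge b(t,\omega_2)+b(t,\gamma-\omega_2)\ge2\ell$. Both cases contradict $\max\{U,V\}<\ell$.
\end{proof}

We can now state the inequality. Its essential feature is that $\lambda$ does not depend on $q$.
\begin{theorem}\label{th:tri}
Let $p,x,y\in\Hy$ with $y\notin\{p,x\}$ and $\gamma:=\angle_y(p,x)>0$. Then there exists $\lambda\in[0,1]$ such that
\begin{equation}\label{eq:tri}
d_\kappa(y,q)\le(1-\lambda)\,d_\kappa(p,q)+\lambda\,d_\kappa(x,q)+\frac1{\sqrt\kappa}\ln\frac1{\sin(\gamma/2)},\qquad\forall\,q\in\Hy.
\end{equation}
\end{theorem}
\begin{proof}
If $\gamma=\pi$, then $y\in[p,x]$ and the result follows from the convexity of $d(\cdot,q)$. Let $\gamma<\pi$, $h:=d(y,p)$, $t:=d(y,x)$ and $\ell:=\ln\sin(\gamma/2)$. Let $S\subseteq\R^2$ be the convex hull of the compact curve
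$$
\big\{\big(b(h,\omega),\,b(t,\gamma-\omega)\big):~0\le\omega\le\gamma\big\}.
$$
We claim that $S$ does not meet the quadrant $Q:=(-\infty,\ell)^2$. Otherwise, moving in the direction $(-1,-1)$, we would find a boundary point of $S$ in $Q$. Such a point lies on a supporting line of $S$, so it is a convex combination of two points of the curve, contrary to Proposition~\ref{pr:two}. A line separating $S$ from $Q$ has a nonnegative normal, which we write as $(1-\lambda,\lambda)$. Hence,
\begin{equation}\label{eq:sep}
(1-\lambda)\,b(h,\omega)+\lambda\,b(t,\gamma-\omega)\ge\ell,\qquad\forall\,\omega\in[0,\gamma].
\end{equation}
For $q=y$, inequality \eqref{eq:tri} is trivial. For $q\ne y$, take $\omega:=\min\{\angle_y(p,q),\gamma\}$. The triangle inequality for angles gives $\angle_y(x,q)\ge\gamma-\omega$. By items~(i) and~(iii) of Lemma~\ref{le:b},
\begin{equation}\label{eq:bus}
d(p,q)-d(y,q)\ge b(h,\omega),\qquad\quad d(x,q)-d(y,q)\ge b(t,\gamma-\omega).
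\end{equation}
Combining \eqref{eq:sep} and \eqref{eq:bus}, we obtain \eqref{eq:tri}.
\end{proof}

\begin{remark}\label{re:classical}
Let $\kappa=1$. Adding \eqref{eq:tri} for $q=p$ and $q=x$ gives the classical bound $d(y,p)+d(y,x)-d(p,x)\le-2\ln\sin(\gamma/2)$, which becomes an equality as $p$ and $x$ go to infinity along their rays; see \cite{Bourdon}. Hence, the constant in \eqref{eq:tri} is optimal for every $\gamma$. It is also classical that the distance from $y$ to $[p,x]$ is at most $\arcosh(1/\sin(\gamma/2))$, which gives \eqref{eq:tri} with this larger constant. In Theorem~\ref{th:main} below, that argument would yield the error $\arsinh(e^{-\tau})$ instead of $\frac12\ln(1+e^{-2\tau})$, that is, $0.881\ldots$ instead of $0.346\ldots$ at $\tau=0$, and half of the true rate of decay. Sections~\ref{sec:pos} and~\ref{sec:gp} make use of the true rate.
\end{remark}

\section{The value of the projected center}\label{sec:value}
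In this section we prove \eqref{eq:intro} and show that it is sharp. The argument applies to the following class of objectives.
\begin{definition}
A function $f:\Hy\to\R$ is a \emph{location function} if $f(p)=\Psi\big(d_\kappa(p,q_1),\dots,d_\kappa(p,q_N)\big)$, where $\Psi:\R^N_+\to\R$ is convex, nondecreasing in each variable, and satisfies $\Psi(u_1+a,\dots,u_N+a)\le\Psi(u)+a$ for all $a\ge0$.
\end{definition}
Location functions are convex and $1$-Lipschitz. They include all the functions in \eqref{eq:fs}, the mean of the $j$ largest distances, and maxima and convex combinations of these.

\begin{theorem}\label{th:main}
Let $f$ be a location function, $p\in\Hy$, $y=P_C(p)$, $x\in C$ and $\tau\ge0$. Let $z\in[y,x]$ be the point with $d_\kappa(y,z)=\min\{\tau,d_\kappa(y,x)\}$. Then
$$
f(z)\le\max\{f(p),f(x)\}+\frac1{2\sqrt\kappa}\ln\big(1+e^{-2\sqrt\kappa\,\tau}\big).
$$
\end{theorem}
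\begin{proof}
We can assume that $z\notin\{p,x\}$, so that $d(y,z)=\tau$. The angle $\gamma:=\angle_z(p,x)$ satisfies $\cos\gamma\le-\tanh\tau$. Indeed, for $\tau=0$ this is $\langle\log_yp,\log_yx\rangle\le0$, and for $\tau>0$ it follows from Lemma~\ref{le:angle} and $\gamma\ge\pi-\angle_z(p,y)$. Hence,
$$
\sin^2\frac\gamma2\ge\frac{1+\tanh\tau}2=\frac1{1+e^{-2\tau}}.
$$
By Theorem~\ref{th:tri}, there is $\lambda\in[0,1]$ such that $d(z,q_i)\le(1-\lambda)d(p,q_i)+\lambda d(x,q_i)+\frac12\ln(1+e^{-2\tau})$ for all $i$. The three properties of $\Psi$ now give $f(z)\le(1-\lambda)f(p)+\lambda f(x)+\frac12\ln(1+e^{-2\tau})$.
\end{proof}

Taking the infimum over $x\in C$, we obtain the answer to the first half of our question.
\begin{corollary}\label{co:main}
Let $f$ be a location function and $f^*:=\inf_Cf$. Let $m\in\Hy$ satisfy $f(m)\le f^*$; for instance, $m$ can be an unconstrained minimizer. Then, for every $\tau\ge0$,
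\begin{equation}\label{eq:loc}
\min\big\{f(z):~z\in C,\ d_\kappa(z,P_C(m))\le\tau\big\}-f^*\le\frac1{2\sqrt\kappa}\ln\big(1+e^{-2\sqrt\kappa\,\tau}\big).
\end{equation}
In particular, $f(P_C(m))-f^*\le\ln2/(2\sqrt\kappa)$.
\end{corollary}

Next we show that two data points already account for the worst case.
\begin{proposition}\label{pr:sharp}
Let $1\le\sigma<\infty$ and $\tau\ge0$. The right-hand side of \eqref{eq:loc} is the supremum of its left-hand side over the instances in which $f=f_\sigma$ is defined by two points of $\mathbb H^2_\kappa$ with equal weights, $m$ is their midpoint, and $C$ is a segment.
\end{proposition}
\begin{proof}
Take a triangle $m,y,x$ with a right angle at $y$ and $d(y,m)=d(y,x)=T>\tau$. Let $C:=[y,x]$, so that $P_C(m)=y$. Since $\cosh d(m,x)=\cosh^2T$, the sine law gives $\sin^2\angle_x(m,y)=1/(1+\cosh^2T)$. Let the data be the two points $q_\pm$ at distance $R$ from $m$ on the geodesic line through $m$ and $x$. Their midpoint $m$ minimizes $f_\sigma$.

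For $z\in C$, set $r:=d(m,z)$ and $\theta:=\angle_m(z,x)$. By item~(iii) of Lemma~\ref{le:b}, the numbers $d(z,q_\pm)-R$ tend to $b(r,\theta)$ and $b(r,\pi-\theta)$ as $R\to\infty$. As $\sigma$ is finite, $f_\sigma(z)-R$ tends to their arithmetic mean, which by the sine law is
$$
\frac12\ln\big(1+\sinh^2r\sin^2\theta\big)=\frac12\ln\Big(1+\frac{\sinh^2d(z,x)}{1+\cosh^2T}\Big).
$$
The convergence is uniform on $C$, because the functions are $1$-Lipschitz. Thus, the left-hand side of \eqref{eq:loc} tends to $\frac12\ln\big(1+\sinh^2(T-\tau)/(1+\cosh^2T)\big)$. Letting $T\to\infty$, we obtain $\frac12\ln(1+e^{-2\tau})$.
\end{proof}

\begin{remark}
Theorems~\ref{th:tri} and~\ref{th:main} and Corollary~\ref{co:main} hold, with the same constants, in every complete CAT$(-\kappa)$ space, and in particular in every Hadamard manifold with sectional curvature at most $-\kappa$. Indeed, in such a space distance functions are convex, Alexandrov angles satisfy the triangle inequality, \eqref{eq:cos} holds with $\ge$ in place of equality, and the angle at a projection is at least $\pi/2$; see \cite[I.1.14, II.1.7, II.2.2 and II.2.4]{BH}. These facts give \eqref{eq:pyth} and Lemma~\ref{le:angle}, and they reduce \eqref{eq:bus} to the case of $\mathbb H^2$. The proofs use nothing else about the space.
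\end{remark}

The following example shows that nonpositive curvature is not enough, even for $\sigma=2$.
\begin{example}
Let $q_\pm\in\mathbb H^2$ be at distance $2R$ from each other, with midpoint $o$, and let $c$ be the unit speed geodesic with $c(0)=o$ orthogonal to $[q_-,q_+]$. In $\mathbb H^2\times\R$, the points $(q_\pm,0)$ with equal weights have center of mass $m=(o,0)$. For the segment $C:=\{(c(u),R-u):0\le u\le R\}$ we have $P_C(m)=(c(R/2),R/2)$. Since $d(c(u),q_\pm)=\arcosh(\cosh R\cosh u)\ge R+u-\ln4$, we obtain
$$
f_2(P_C(m))\ge\sqrt{5/2}\,R-\ln4,\qquad\quad\min_Cf_2\le f_2(o,R)=\sqrt2\,R.
$$
So the error grows linearly with $R$. The same happens for positive definite matrices of order at least two with the affine invariant metric, which contain a rescaled $\mathbb H^2\times\R$ as a totally geodesic submanifold.
\end{example}

\section{The position of the projected center of mass}\label{sec:pos}
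From now on $\sigma=2$. Let $\zeta:=f_2^2=\sum_i\mu_id_\kappa^2(\cdot,q_i)$, which is $2$-strongly convex. Denote by $m$ its minimizer on $\Hy$ and by $p^*$ its minimizer on $C$, and set
$$
y:=P_C(m),\qquad\quad t:=d_\kappa(y,p^*),\qquad\quad D:=d_\kappa(m,p^*).
$$
If $t>0$, let $\phi:=\angle_{p^*}(m,y)$ and let $v$ be the unit vector at $p^*$ pointing to $y$. The optimality of $m$ and $p^*$ gives
\begin{equation}\label{eq:opt}
\sum_{i=1}^N\mu_i\log_mq_i=0,\qquad\quad\sum_{i=1}^N\mu_i\langle\log_{p^*}q_i,v\rangle\le0.
\end{equation}
We first present two explicit bounds, one for concentrated data and one for dispersed data. Both can be evaluated without knowing $p^*$.
\begin{proposition}\label{pr:explicit}
There hold $t\le\frac12\sqrt\kappa\,\zeta(m)$ and $\sqrt\kappa\,t\le1+\frac12\ln^+\big(\sqrt\kappa f_2(y)\big)$.
\end{proposition}
\begin{proof}
Let $t>0$. By \cite[Lemma~40]{CB}, for a unit vector $v$ the Hessian of $\varphi(q):=\langle\log_{p^*}q,v\rangle$ on $\mathbb H^n$ is bounded below by $-1$. Hence, $\varphi(q_i)\ge\varphi(m)+\langle\grad\varphi(m),\log_mq_i\rangle-\frac12d^2(m,q_i)$. Averaging and using \eqref{eq:opt}, we get $\varphi(m)\le\frac12\zeta(m)$. By Lemma~\ref{le:angle}, $\varphi(m)=D\cos\phi\ge D\coth D\tanh t\ge t$, and the first bound follows.

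For the second bound, let $t>1$ and apply Theorem~\ref{th:main} with $p=m$, $x=p^*$ and $\tau=t-1$. The point $z$ is at distance one from $p^*$, and $f_2(z)\le f_2(y)$ by convexity. Strong convexity then gives
$$
1\le\zeta(z)-\zeta(p^*)\le2f_2(y)\big(f_2(z)-f_2(p^*)\big)\le f_2(y)\,e^{-2(t-1)},
$$
which concludes the proof.
\end{proof}

To find the exact worst case for dispersed data, we need to quantify the extra convexity that a data point produces along a geodesic.
\begin{lemma}\label{le:AB}
Let $c:[0,D]\to\mathbb H^n$ be a unit speed geodesic, with $D>0$, and let $q\in\mathbb H^n$. Set $r:=d(c(0),q)$, $\rho:=d(c(D),q)$, $g:=\frac12d^2(c(\cdot),q)$ and $A:=g'(D)-g'(0)-D$. Let $B$ be the norm of the component of $\log_{c(D)}q$ orthogonal to $c'(D)$. If $\eta>0$ and $\min\{r,\rho\}\le a\le\rho$, then
$$
\eta B-A\le\eta(\rho-a+2)+\frac{\eta^2\,a\,e^{-2(\rho-a)}}{2(1-e^{-2D})}.
$$
\end{lemma}
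\begin{proof}
If $q$ lies on the geodesic line containing $c$, then $A=B=0$. Otherwise, let $\delta$ be its distance to that line and $S:=B/\rho\in(0,1]$, so that $\sinh\delta=S\sinh\rho$. The Hessian of $\frac12d^2(\cdot,q)$ and the sine law give
$$
g''(u)=1+\psi\big(d(c(u),q)\big)\sinh^2\delta,\qquad\quad\psi(z):=\frac{z\coth z-1}{\sinh^2z}=\frac{z\cosh z-\sinh z}{\sinh^3z}>0.
$$
In the last fraction, the numerator and the denominator vanish at zero and the quotient of their derivatives, $z/(3\sinh z\cosh z)$, is decreasing. Hence $\psi$ is decreasing. Moreover, $\psi(z)\ge4(z-1)e^{-2z}$. One endpoint of $c$ is within distance $a$ of $q$. Integrating from that endpoint, we obtain, for $a\ge2$,
$$
A\ge S^2\sinh^2\rho\int_0^D4(a-1)e^{-2(a+u)}\,du=KS^2(1-e^{-2\rho})^2(a-1)\ge KS^2(a-2),
$$
where $K:=\frac12(1-e^{-2D})e^{2(\rho-a)}$ and the last step uses $2(a-1)e^{-2\rho}\le1$. Thus, $A\ge KS^2a'$ in all cases, with $a':=\max\{a-2,0\}$. Therefore,
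$$
\eta B-A\le\eta(\rho-a')+a'(\eta S-KS^2)\le\eta(\rho-a+2)+\frac{\eta^2a}{4K},
$$
as claimed.
\end{proof}

Let $\Gamma_\kappa(s)$ be the supremum of $d_\kappa(P_C(m),p^*)$ over all dimensions $n$, all sets $C$ and all weighted data with $\sum_i\mu_id_\kappa(m,q_i)\le s$.
\begin{theorem}\label{th:pos}
As $\sqrt\kappa\,s\to\infty$, there holds
$$
\sqrt\kappa\,\Gamma_\kappa(s)=\frac12\ln\frac{2\sqrt\kappa\,s}{\ln(\sqrt\kappa\,s)}+o(1).
$$
The lower bound is obtained in $\mathbb H^2_\kappa$, with two data points at distance $s$ from $m$ and with $C$ a geodesic line. Consequently, the same formula holds if $s$ bounds $f_2(m)$ or $f_\infty(m)$ instead of $f_1(m)$.
\end{theorem}
\begin{proof}
{\it Upper bound.} Consider an instance with $t\ge2$. Let $c:[0,D]\to\mathbb H^n$ join $m$ to $p^*$, and let $r_i,\rho_i,g_i,A_i,B_i$ be the quantities of Lemma~\ref{le:AB} for $q=q_i$. Write $-g_i'(0)=\langle\log_mq_i,c'(0)\rangle=r_i\cos\theta_i$. The vector $v$ makes the angle $\phi$ with $-c'(D)$, so
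$$
\langle\log_{p^*}q_i,v\rangle\ge g_i'(D)\cos\phi-B_i\sin\phi .
$$
By Lemma~\ref{le:angle}, $\cos\phi>0$ and $\tan\phi\le\eta:=1/\sinh t$. Hence, \eqref{eq:opt} gives $\sum_i\mu_ig_i'(0)=0$ and $\sum_i\mu_ig_i'(D)\le\eta\sum_i\mu_iB_i$, and so
\begin{equation}\label{eq:D}
D\le\sum_{i=1}^N\mu_i(\eta B_i-A_i).
\end{equation}
Let $I:=\{i:\rho_i\le r_i+D/2\}$. For $i\in I$ we have $\cosh\rho_i\le e^{D/2}\cosh r_i$, and \eqref{eq:cos} yields
$$
\tanh r_i\tanh D\cos\theta_i\ge1-\frac{e^{D/2}}{\cosh D}\ge1-2e^{-D/2}>0.
$$
Thus $\cos\theta_i\ge1-2e^{-D/2}$ for $i\in I$. Since $\sum_i\mu_ir_i\cos\theta_i=0$, we infer that
$$
2(1-e^{-D/2})\sum_{i\in I}\mu_ir_i\le\sum_{i=1}^N\mu_ir_i(1+\cos\theta_i)\le s.
$$
We apply Lemma~\ref{le:AB} with $a=\rho_i$ if $i\in I$, and with $a=\rho_i-D/2>r_i$ if $i\notin I$. In both cases $a\le r_i+D/2$. Then \eqref{eq:D} becomes
$$
D\le\eta\Big(\frac D2+2\Big)+\frac{\eta^2}{2(1-e^{-2D})}\Big(\frac{s}{2(1-e^{-D/2})}+e^{-D}s+\frac D2\Big).
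$$
Recall that $D\ge t$, and note that $\eta e^{t}\to2$ as $t\to\infty$. Hence, for each $\varepsilon>0$ there is $t_\varepsilon$, independent of the instance, such that $t\le t_\varepsilon$ or $te^{2t}\le(1+\varepsilon)s$. As the solution of $te^{2t}=s$ is $\frac12\ln(2s/\ln s)+o(1)$, the upper bound follows.

\smallskip
\noindent{\it Lower bound.} Fix $h,\varepsilon>0$ and set $H:=\cosh h$. In $\mathbb H^2$, let $C$ be the line $c(u):=(\sinh u,0,\cosh u)$ and let $m:=(0,\sinh h,H)$, so that $P_C(m)=c(0)$. The vector $w:=H^{-1}(1,0,1)-m$ is a unit tangent vector at $m$. Take $q_\pm:=\exp_m(\pm sw)$ with equal weights; their center of mass is $m$. By \eqref{eq:exp}, the distances $\rho_\pm(u):=d(c(u),q_\pm)$ satisfy
$$
\cosh\rho_\pm(u)=e^{\mp s}H\cosh u\pm H^{-1}e^{-u}\sinh s .
$$
Set $E:=e^{-2u}\tanh^2h$. As $s\to\infty$, uniformly for $0\le u\le\ln s$ and up to errors $O(e^{-s})$, we have
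$$
\rho_+=s-u-\ln H,\qquad\rho_+'=-1,\qquad\rho_-=s+u+\ln\big(H(1+E)\big),\qquad\rho_-'=\frac{1-E}{1+E}.
$$
Since $uE$ is bounded, it follows that
$$
(\zeta\circ c)'(u)=\rho_+\rho_+'+\rho_-\rho_-'=2u-\frac{2sE}{1+E}+O(1).
$$
At $u_s:=\frac12\ln(2s/\ln s)+\ln\tanh h-\varepsilon$ we have $2sE=e^{2\varepsilon}\ln s$. Therefore, $(\zeta\circ c)'(u_s)=(1-e^{2\varepsilon}+o(1))\ln s$, which is negative for large $s$. By convexity, $d(c(0),p^*)>u_s$. Since $h$ can be taken arbitrarily large and $\varepsilon$ arbitrarily small, the lower bound follows.
\end{proof}

\section{Gradient projection method started at the projected center of mass}\label{sec:gp}
In this section we consider the gradient projection method with constant step size \cite[Algorithm~1]{BFNZ}, applied to $\zeta$ with the following starting point and step:
\begin{equation}\label{eq:gp}
p_0:=P_C(m),\qquad L:=2\big(1+\sqrt\kappa f_2(p_0)\big),\qquad p_{k+1}:=P_C\Big(\exp_{p_k}\big(-\tfrac1L\grad\zeta(p_k)\big)\Big).
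\end{equation}
The number $L$ bounds the Hessian of $\zeta$ on the set $\{\zeta\le\zeta(p_0)\}$. The sublinear estimate of \cite[Theorem~4.6]{BJJP} is of order $LR^2/k$, where $R$ is the diameter of the feasible part of that set. By Theorem~\ref{th:pos}, neither $R$ nor $d_\kappa(p_0,p^*)$ is bounded uniformly in the data. The linear rates given by strong convexity \cite{BJJP,MRCP} are faster in the long run, but they only take effect after a number of steps of order $L$. Theorem~\ref{th:main} allows us to compare the iterates with a nearby point instead of $p^*$, a device familiar from the analysis of logistic regression \cite{JT}.

\begin{theorem}\label{th:gp}
For all data, all $C$ and all $k\ge1$, the sequence \eqref{eq:gp} satisfies
$$
\zeta(p_k)-\zeta(p^*)\le\frac{L\,(4+\ln k)^2}{3\kappa k}.
$$
In particular, if $\sqrt\kappa f_2(p^*)\ge1$, then $f_2(p_k)-f_2(p^*)\le(4+\ln k)^2/(\sqrt\kappa\,k)$.
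\end{theorem}
\begin{proof}
Suppose that $\zeta(p_j)\le\zeta(p_0)$, which is true for $j=0$. Set $g_j:=\grad\zeta(p_j)$, $\rho_i:=d(p_j,q_i)$ and
$$
L_j:=\|g_j\|\coth(\|g_j\|/L),\qquad\quad w_j:=L_jp_j-g_j,\qquad\quad\lambda_j:=-\langle w_j,p_{j+1}\rangle .
$$
Since $\|g_j\|\le2f_2(p_j)\le L$, we have $L\le L_j\le L\coth1\le4L/3$. As in \cite{Lou}, we bound the concave function $\arcosh^2$ by its tangent lines. Using \eqref{eq:exp} and $2\sum_i\mu_i\rho_i\coth\rho_i\le L\le L_j$, we obtain for all $z\in\mathbb H^n$
\begin{align}
\zeta(z)-\zeta(p_j)&\le\sum_{i=1}^N\frac{2\mu_i\rho_i}{\sinh\rho_i}\big(\cosh d(z,q_i)-\cosh\rho_i\big)\notag\\
&=\langle g_j,z\rangle+\big(\cosh d(p_j,z)-1\big)\sum_{i=1}^N2\mu_i\rho_i\coth\rho_i\le-\langle w_j,z\rangle-L_j.\label{eq:maj}
\end{align}
By \eqref{eq:exp}, $w_j$ is a positive multiple of $\exp_{p_j}(-g_j/L)$. Hence $\lambda_j>0$, and \eqref{eq:pyth} gives
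\begin{equation}\label{eq:lor}
\lambda_j\cosh d(p_{j+1},z)\le-\langle w_j,z\rangle=L_j\cosh d(p_j,z)+\langle g_j,z\rangle,\qquad\forall\,z\in C.
\end{equation}
In the language of \cite{BFNZ}, $\lambda_jp_{j+1}$ is the nonzero Lorentz projection of $w_j$ into the cone spanned by $C$. Taking $z=p_{j+1}$ in \eqref{eq:maj} and $z=p_j$ in \eqref{eq:lor}, we get
$$
\Delta_j:=\zeta(p_j)-\zeta(p_{j+1})\ge L_j-\lambda_j\ge0.
$$
By induction, all of the above holds for every $j$, and $\lambda_j/L_j\ge1-\Delta_j/L$. Corollary~\ref{co:main} implies $\sum_j\Delta_j\le\zeta(p_0)-\zeta(p^*)\le f_2(p_0)\ln2\le\frac12L\ln2$. Therefore,
\begin{equation}\label{eq:prod}
\prod_{j\ge0}(1-\Delta_j/L)^{-1}\le\big(1-\tfrac12\ln2\big)^{-1}<\cosh1<e^{1/2}.
\end{equation}

Now fix $k\ge1$, set $\tau:=\frac12\ln k$, and let $z$ be the point of Theorem~\ref{th:main} for $p=m$ and $x=p^*$. Then $d(p_0,z)\le\tau$, $f_2(z)\le f_2(p_0)$ and
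\begin{equation}\label{eq:z}
\zeta(z)-\zeta(p^*)\le f_2(p_0)\,e^{-2\tau}\le L/(2k).
\end{equation}
Let $d_j:=d(p_j,z)$ and $G:=\zeta(p_k)-\zeta(z)$. In view of \eqref{eq:z}, we can assume that $G>0$. For $j<k$, the convexity of $\zeta$ and \eqref{eq:exp} give
$$
\langle g_j,z\rangle=\frac{\sinh d_j}{d_j}\langle g_j,\log_{p_j}z\rangle\le-\frac{\sinh d_j}{d_j}\,G\le-\frac{\cosh d_j}{1+d_j}\,G.
$$
Inserting this in \eqref{eq:lor} and dividing by $L_j$, we obtain
$$
\Big(1-\frac{\Delta_j}L\Big)\cosh d_{j+1}\le\cosh d_j\,\exp\Big(-\frac{3G}{4L(1+d_j)}\Big),\qquad j=0,\dots,k-1.
$$
Together with \eqref{eq:prod}, these inequalities first give $\cosh d_j\le\cosh1\cosh\tau$, so that $d_j\le\tau+1$ for $j\le k$. Multiplying them, we then get
$$
1\le\cosh d_k\le\exp\Big(\tau+\frac12-\frac{3kG}{4L(\tau+2)}\Big).
$$
Thus $G\le4L(\tau+2)(\tau+\frac12)/(3k)$. Adding \eqref{eq:z}, we conclude that $\zeta(p_k)-\zeta(p^*)\le4L(\tau+2)^2/(3k)$, which is the first claim. If $f_2(p^*)\ge1$, then Corollary~\ref{co:main} gives $L\le6f_2(p^*)$, and the second claim follows after division by $f_2(p_k)+f_2(p^*)\ge2f_2(p^*)$.
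\end{proof}

The proof uses only $\zeta(m)\le\zeta(p^*)$. Hence, $m$ can be replaced in \eqref{eq:gp} by any point, feasible or not, whose value does not exceed the constrained optimum.

\section{Conclusions}\label{sec:conc}
We have determined the worst-case error made by projecting the unconstrained center in a hyperbolic space form. In value it is exactly $\ln2/(2\sqrt\kappa)$ for every finite power, while in position it grows logarithmically with the spread of the data when $\sigma=2$. Some questions are left open. We have not determined the best constant in \eqref{eq:intro} for $\sigma=\infty$, or when $C$ is required to be a ball, as in the experiments of \cite{BFNZ}. We also do not know whether the logarithmic factor in Theorem~\ref{th:gp} is necessary.

\end{document}
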